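# Understanding Recency and Over-smoothing in State Space Models through the Lens of One Affine Map

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2025) proved that the influence of a token on the output of a State Space Model (SSM) decays exponentially with distance. They also proved that an SSM layer shrinks the distances between token representations. We derive both theorems, in a few lines each, from the affine map that carries one memory state to a later one. Recency follows from the slope of this map, and over-smoothing follows from its fixed point. Neither proof unrolls the recurrence or uses an auxiliary lemma. The recency theorem is recovered in its full complex-valued form, with the same rate and a constant that is no larger. The over-smoothing theorem is strengthened to a bound that is sharp at every distance. We also show that an extension of it, stated in the original appendix, is false, and we correct it.

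## 1 Introduction

Recurrent architectures have returned to sequence modeling in the form of State Space Models (SSMs) such as S4 (Gu et al., 2022) and Mamba (Gu & Dao, 2023). These models compress the past into a state of fixed size and update it by an affine rule. In Mamba, the current token chooses the coefficients of that rule, which allows the model to select what it keeps.

Wang et al. (2025) showed that two limitations survive this selection. Their main theorem establishes *recency*: the derivative of an output with respect to an earlier token is exponentially small in the distance between them. Their second theorem establishes *over-smoothing*: the memory states lie closer together than the encoded tokens do. The first proof expands the state over the whole history, takes logarithms of the gates, differentiates the resulting sums, and evaluates a geometric series. The second builds upper and lower envelopes for the states by two inductions and compares their extremes.

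In this paper, we obtain both results from the map $F$ that sends the state at time $s$ to the state at time $t$. For recency, we observe that $F$ does not involve the $s$-th token. One use of the chain rule and compactness then finish the proof. This factorization is the classical one for vanishing gradients (Bengio et al., 1994; Pascanu et al., 2013), and Horbatko (2026) also differentiates the Mamba recurrence directly. Our simplification is that the theorem needs no formula for the derivatives of the gates and no estimate of the state.

For over-smoothing, we use a different argument from the original one. In each channel, $F$ maps an interval into itself and so has a fixed point there. The displacement of a state is then an exact multiple of its distance from that point. This identity replaces both envelopes, and it improves the exponent in the bound from the sequence length to the distance between the two tokens.

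## 2 Preliminaries

We adopt the formulation of Wang et al. (2025). Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $[T]=\{1,\dots,T\}$. An SSM maps $\boldsymbol x\in\mathbb K^T$ to $\boldsymbol y\in\mathbb K^T$ through states $\boldsymbol h_t\in\mathbb K^N$:

$$
\boldsymbol h_t=\boldsymbol A_t\boldsymbol h_{t-1}+\Delta_t\boldsymbol b_t(x_t),\qquad y_t=c_t(\boldsymbol h_t),\qquad \boldsymbol h_0=\boldsymbol 0,\qquad t\in[T]. \tag{1}
$$

The matrix $\boldsymbol A_t$, the step $\Delta_t\in\mathbb R$, the encoder $\boldsymbol b_t$ and the possibly nonlinear decoder $c_t$ depend on the input only through $x_t$. We write $a_{t,n}=(\boldsymbol A_t)_{n,n}$ and $\boldsymbol u_t=\Delta_t\boldsymbol b_t(x_t)$.

**The transfer map.** Step $r$ of Eq. 1 applies the affine map $f_r(\boldsymbol v)=\boldsymbol A_r\boldsymbol v+\boldsymbol u_r$. For $s<t$, put $F=f_t\circ\dots\circ f_{s+1}$. Composing affine maps multiplies their linear parts, so

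$$
\boldsymbol h_t=F(\boldsymbol h_s),\qquad F(\boldsymbol v)=\boldsymbol P\boldsymbol v+\boldsymbol q,\qquad \boldsymbol P=\boldsymbol A_t\cdots\boldsymbol A_{s+1}. \tag{2}
$$

Both $\boldsymbol P$ and $\boldsymbol q=F(\boldsymbol 0)$ depend only on $x_{s+1},\dots,x_t$. We never need to compute $\boldsymbol q$.

**Norms and derivatives.** An unmarked norm is the $\ell_1$ norm on states, or the operator norm it induces. We write $Dc_t$ for the derivative of the decoder in its state argument. Over $\mathbb C$, derivatives may be read as complex derivatives or as real differentials, and the proofs are the same in both cases.

## 3 How Fast Does an SSM Forget?

### 3.1 Recency Is the Slope of the Transfer Map

The influence of token $s$ on output $t$ is measured by $|\partial y_t/\partial x_s|$. The result below is Theorem 3.1 of Wang et al. (2025) when $\mathbb K=\mathbb R$, and their Theorem D.2 when $\mathbb K=\mathbb C$.

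**Theorem 3.1 (Recency).** *Suppose that in Eq. 1:*

*(i) the input space $\mathcal X\subset\mathbb K^T$ is compact;*

*(ii) $\boldsymbol A_t,\boldsymbol b_t,c_t,\Delta_t$ are continuously differentiable in their arguments;*

*(iii) each $\boldsymbol A_t$ is diagonal, with $0<|a_{t,n}|<1$.*

*Put $A_{max}=\max_{t,n}|a_{t,n}|$ and $\kappa=\log(A_{max}^{-1})$. Then*

$$
L=\sup_{\boldsymbol x\in\mathcal X,\ t\in[T]}\|Dc_t(\boldsymbol h_t)\|
\qquad\text{and}\qquad
G=\sup_{\boldsymbol x\in\mathcal X,\ s\in[T]}\left\|\frac{\partial\boldsymbol h_s}{\partial x_s}\right\|
$$

*are finite, and for all $\boldsymbol x\in\mathcal X$ and $1\le s<t\le T$,*

$$
\left|\frac{\partial y_t}{\partial x_s}\right|\le LG\,\exp(-\kappa(t-s)).
$$

We give the proof in Appendix B.1. Here $A_{max}$ is evaluated at the given input, so the bound also holds with its maximum over $\mathcal X$. Equality holds for the scalar model $h_t=ah_{t-1}+x_t$, $y_t=h_t$ with $0<a<1$, where $L=G=1$ and $\partial y_t/\partial x_s=a^{t-s}$.

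### 3.2 The Size of the Constant

On a finite horizon, an exponential bound would say nothing if its constant could contain a factor $A_{max}^{-T}$. The next statement rules this out for $LG$. The proof of Theorem 3.1 does not rely on it. Primes denote derivatives with respect to the current token.

**Proposition 3.2 (Explicit constant).** *In the setting of Theorem 3.1, let $\rho=\max_{\mathcal X}A_{max}<1$. Suppose that $|a'_{s,n}u_{i,n}|\le K_1$ for all $i<s$, and $|u'_{s,n}|\le K_2$ for all $s$, in every channel $n$ and throughout $\mathcal X$. Then*

$$
|h_{t,n}|\le\frac{\max_{i\le t}|u_{i,n}|}{1-\rho}
\qquad\text{and}\qquad
G\le N\left(\frac{K_1}{1-\rho}+K_2\right).
$$

The proof is also in Appendix B.1. For comparison, Wang et al. (2025) arrive at the constant

$$
C_3\left(\frac{C_1N}{\rho^{-1}-1}+NC_2\right),
$$

where $C_1$, $C_2$ and $C_3$ bound $|a_{s,n}^{-1}a'_{s,n}u_{i,n}|$, $|u'_{s,n}|$ and $\|Dc_t(\boldsymbol h_t)\|$, respectively. Taking $K_1=\rho C_1$ and $K_2=C_2$ shows that $LG$ is at most this constant.

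**Is the bound uniform in the sequence length?** Suppose the same coefficient functions are used at every step, as in S4 and Mamba, and the tokens lie in a fixed compact set on which (ii) and (iii) hold. Then $(1-\rho)^{-1}$, $K_1$ and $K_2$ have bounds independent of $T$. Proposition 3.2 bounds $G$, and it confines the states to a fixed compact set, which bounds $L$. Hence one constant serves all lengths.

Some uniformity in time is necessary for this conclusion. The model $h_t=h_{t-1}/2+tx_t$, $y_t=h_t$ satisfies (ii) and (iii) but requires a constant of at least $T-1$.

## 4 Understanding Over-smoothing through a Fixed Point

### 4.1 A Sharp Bound at Every Distance

We now take $\mathbb K=\mathbb R$ and fix an input. The spread of the encoded tokens is

$$
B=\max_{r,r'\in[T]}\|\boldsymbol b_r(x_r)-\boldsymbol b_{r'}(x_{r'})\|_\infty .
$$

Throughout this section, $\boldsymbol A_t$ is diagonal, $a_{t,n}\ge0$ and $\Delta_t\ge0$. The original proof uses these conventions too, although its theorem does not list them. We put $A_{min}=\min_{t,n}a_{t,n}$.

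**Theorem 4.1 (Over-smoothing).** *Suppose that in Eq. 1:*

*(i) $a_{t,n}+\Delta_t\le1$ for all $t$ and $n$;*

*(ii) $\min_t\boldsymbol b_t(x_t)_n\le0\le\max_t\boldsymbol b_t(x_t)_n$ for all $n$.*

*Then for all $1\le s<t\le T$,*

$$
\|\boldsymbol h_t-\boldsymbol h_s\|_\infty\le\left(1-A_{min}^{\,t-s}\right)B. \tag{3}
$$

*In particular,*

$$
\max_{s,t\in[T]}\|\boldsymbol h_t-\boldsymbol h_s\|_\infty\le\left(1-A_{min}^{\,T-1}\right)B. \tag{4}
$$

We give the proof in Appendix B.2. Eq. 4 is Theorem 4.2 of Wang et al. (2025). The stronger Eq. 3 is sharp for every pair $s<t$. To see this, take $h_r=ah_{r-1}+(1-a)x_r$ with $0<a<1$ and $b_r(x)=x$. Let $x_r=0$ for $r\le s$ and $x_r=1$ afterwards. Then $B=1$ and $h_t-h_s=1-a^{t-s}$.

**Are the sign conventions needed?** Both are. Take $N=1$, $b_t(x)=x$ and $\boldsymbol x=(0,0,1)$, with constant coefficients $(a,\Delta)=(\frac12,-1)$ or $(-\frac12,1)$. In each case (i) and (ii) hold, but the left side of Eq. 4 is $1$ and the right side is $\frac34$.

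### 4.2 Conservative Updates and the Initial State

Theorem D.5(i) of Wang et al. (2025) asserts that Eq. 4 holds without assumption (ii) if $a_{t,n}+\Delta_t=1$ throughout. With $\boldsymbol h_0=\boldsymbol 0$, this is false. Take $N=1$, $a=\Delta=\frac12$, $b_t(x)=x$ and $\boldsymbol x=(1,1)$. Then $B=0$, whereas $h_1=\frac12$ and $h_2=\frac34$.

The error lies in the base case of their Lemma D.6, which treats $\boldsymbol h_1$ as $\boldsymbol b_1(x_1)$ rather than $\Delta_1\boldsymbol b_1(x_1)$. The assertion becomes true once the initial state is counted among the encoded tokens.

**Proposition 4.2 (Conservative updates).** *Suppose that $a_{t,n}+\Delta_t=1$ for all $t$ and $n$, and allow any initial state $\boldsymbol h_0$. Then Eqs. 3 and 4 hold with $B$ replaced by the $\ell_\infty$ diameter of $\{\boldsymbol h_0,\boldsymbol b_1(x_1),\dots,\boldsymbol b_T(x_T)\}$. In particular, they hold unchanged if $\boldsymbol h_0=\boldsymbol b_1(x_1)$.*

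The proof is in Appendix B.2.

## 5 Discussions

Below we compare our arguments with the closest existing ones and note two consequences. Further related work is in Appendix A.

**What has become simpler?** Compared with the original recency proof, ours drops the parallel-form lemma, the logarithms and inverses of the gates, the splitting of the history, and the geometric series.

The closest later argument we know is that of Horbatko (2026, Proposition 4 and Lemma 4.4), who differentiates the zero-order-hold recurrence of Mamba and proves a bounded-state lemma. Our proof of Theorem 3.1 leaves $\partial\boldsymbol h_s/\partial x_s$ unexpanded and needs no such lemma. This saving is smaller, and it concerns the theorem as stated. An explicit constant uniform in $T$ still calls for those two ingredients, which make up the proof of Proposition 3.2.

For over-smoothing, we know of no proof other than the original. The fixed point removes its envelope lemma, both inductions in that lemma, and the optimization over time.

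**Beyond diagonal transitions.** The proof of Theorem 3.1 uses diagonality only to bound $\|\boldsymbol P\|$. It therefore gives $|\partial y_t/\partial x_s|\le LG\,\|\boldsymbol A_t\cdots\boldsymbol A_{s+1}\|$ for arbitrary transition matrices. Gates that vanish, where a logarithm is undefined, need no separate treatment.

**Revisiting the dilemma.** Wang et al. (2025) describe recency and over-smoothing as competing effects. In each channel, both are governed by the single number $P_n=\prod_{r=s+1}^t a_{r,n}=\partial h_{t,n}/\partial h_{s,n}$. Under the assumptions of Theorem 4.1 and for $B>0$, Eq. 6 below gives

$$
\frac{\partial h_{t,n}}{\partial h_{s,n}}+\frac{|h_{t,n}-h_{s,n}|}{B}\le1 .
$$

Thus a channel that retains a fraction $P_n$ of its state can move by at most a fraction $1-P_n$ of the token spread.

## 6 Conclusion

We have derived the recency and over-smoothing theorems for SSMs from one affine map. Its slope controls how much of an earlier token reaches the output, and its fixed point controls how far a state can move. This view recovers the recency theorem with no loss in rate or constant, makes the over-smoothing bound sharp at every distance, and identifies the role of the initial state under conservative updates.

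## References

Y. Bengio, P. Simard, and P. Frasconi. Learning long-term dependencies with gradient descent is difficult. *IEEE Transactions on Neural Networks*, 5(2):157–166, 1994.

G. E. Blelloch. Prefix sums and their applications. Technical report, Carnegie Mellon University, 1990.

A. Gu and T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.

A. Gu, K. Goel, and C. Ré. Efficiently modeling long sequences with structured state spaces. *ICLR*, 2022.

L. Horbatko. Sessa: Selective state space attention. arXiv:2604.18580, 2026.

J. Humphries and D. Midgley. A log-timescale perturbation bound for selective state space models at every sequence length. arXiv:2611.21952, 2026.

E. Martin and C. Cundy. Parallelizing linear recurrent neural nets over sequence length. *ICLR*, 2018.

J. Miller and M. Hardt. Stable recurrent models. *ICLR*, 2019.

R. Pascanu, T. Mikolov, and Y. Bengio. On the difficulty of training recurrent neural networks. *ICML*, 2013.

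P. Wang, R. Cai, Y. Wang, J. Zhu, P. Srivastava, Z. Wang, and P. Li. Understanding and mitigating bottlenecks of state space models through the lens of recency and over-smoothing. *ICLR*, 2025. arXiv:2501.00658.

S. Wang and B. Xue. State-space models with layer-wise nonlinearity are universal approximators with exponential decaying memory. *NeurIPS*, 2023.

X. Wu, A. Ajorlou, Y. Wang, S. Jegelka, and A. Jadbabaie. On the role of attention masks and LayerNorm in transformers. *NeurIPS*, 2024.

## A Other Related Work

Composition of affine maps underlies parallel scans for linear recurrences (Blelloch, 1990; Martin & Cundy, 2018), and Eq. 2 is that standard observation. Pascanu et al. (2013), extending Bengio et al. (1994), write gradient contributions as products of three factors and bound the middle one. Eq. 5 is their factorization with a token in place of a parameter. Miller & Hardt (2019) show that contractive recurrent models forget distant inputs. Wang & Xue (2023) prove exponential memory decay for SSMs whose transitions do not depend on the input.

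The envelope lemma of Wang et al. (2025) adapts an argument of Wu et al. (2024) for masked attention. Invariance of an interval under a convex recurrence is standard, and it appears for Mamba in Horbatko (2026, Lemma 4.4).

The work closest to our fixed-point argument is Humphries & Midgley (2026, Secs. 2–3). They write one Mamba step as an average of the state and an equilibrium, and they compare two runs by telescoping the resulting weights. Our fixed point is the equilibrium of a whole block of steps. We use it to compare two times within one run, and no telescoping is needed.

## B Proofs

### B.1 Recency

**Proof of Theorem 3.1.** Each state is built from continuously differentiable functions by sums and products. Hence $Dc_t(\boldsymbol h_t)$ and $\partial\boldsymbol h_s/\partial x_s$ are continuous on the compact set $\mathcal X$, and $L$ and $G$ are finite.

By Eq. 2, $y_t=c_t(\boldsymbol P\boldsymbol h_s+\boldsymbol q)$. Since $s<t$, none of $c_t$, $\boldsymbol P$ and $\boldsymbol q$ involves $x_s$, so

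$$
\frac{\partial y_t}{\partial x_s}=Dc_t(\boldsymbol h_t)\;\boldsymbol P\;\frac{\partial\boldsymbol h_s}{\partial x_s}. \tag{5}
$$

The outer factors have norms at most $L$ and $G$. The middle factor is diagonal, with entries of modulus at most $A_{max}^{\,t-s}=\exp(-\kappa(t-s))$. ∎

**Proof of Proposition 3.2.** By Eq. 1, the number $H=\max_{0\le i\le t}|h_{i,n}|$ satisfies $H\le\rho H+\max_{i\le t}|u_{i,n}|$, which gives the first bound. For the second, substitute the first into $\partial h_{s,n}/\partial x_s=a'_{s,n}h_{s-1,n}+u'_{s,n}$ (using $h_{0,n}=0$ when $s=1$) and sum over $n$. ∎

### B.2 Over-smoothing

**Proof of Theorem 4.1.** The transitions are diagonal, so we fix a channel $n$ and drop it from the notation. Let $I$ be the smallest interval containing the numbers $z_r=\boldsymbol b_r(x_r)_n$, $r\in[T]$. Its length is at most $B$, and $0\in I$ by (ii). For $v\in I$, assumption (i) makes

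$$
f_r(v)=a_rv+\Delta_rz_r+(1-a_r-\Delta_r)\cdot0
$$

a convex combination of points of $I$. So every $f_r$ maps $I$ into itself. Hence $F(I)\subseteq I$, and $h_s\in I$ because $h_0\in I$.

The function $F(v)-v$ is therefore nonnegative at the left end of $I$ and nonpositive at the right end, so it vanishes at some $w\in I$. By Eq. 2 it is affine with slope $P-1$, where $A_{min}^{\,t-s}\le P\le1$. Thus

$$
|h_t-h_s|=|F(h_s)-h_s|=(1-P)\,|h_s-w|\le(1-P)\,B\le\left(1-A_{min}^{\,t-s}\right)B. \tag{6}
$$

This holds in every channel, which proves Eq. 3. Eq. 4 follows from $t-s\le T-1$ and $0\le A_{min}\le1$. ∎

**Proof of Proposition 4.2.** Repeat the preceding proof with $I$ the smallest interval containing $h_0,z_1,\dots,z_T$. Its length is at most the stated diameter. The weight $1-a_r-\Delta_r$ now vanishes, so $f_r(I)\subseteq I$ whether or not $0\in I$. The remaining steps are unchanged. ∎
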